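\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bar\beta}

\begin{document}
\title[Optimal stopping and control away from boundaries]{Optimal stopping and control away from boundaries: sharp limits to their connection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near the lower boundary, the value of a one-sided singular control problem can be recovered by integrating the value of an associated stopping problem. We determine how much of this connection can be kept farther away. We consider linear diffusions with $C^1$ coefficients and no regular boundary, and all non-negative upper semicontinuous payoffs carried by a given interval. In normalised units the interval has length $d\geq1$, and our constants depend only on a bound for the drift around it. We show that the best Markovian stopping problem with $m$ regimes, chosen independently of the payoff, gives the control value at the top of the interval within a worst-case factor of exact order $d^{1/(2m)}$. The classical associated problem is of optimal order for $m=1$, and of the order of $\log d$ regimes are necessary and sufficient for a bounded factor. For the classical problem with asymptotically constant normalised drift, we also find the exact constant in front of $\sqrt d$.
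\end{abstract}

\maketitle

\section{Introduction}
We study the singular control problem
\begin{align}\label{eq control}
W_g(y)=\sup_Z\E_y\left\{\int_0^\infty e^{-rs}g(X^Z_s)\circ dZ_s\right\},
\end{align}
together with its associated optimal stopping problem
\begin{align}\label{eq associated}
\hat V_g(y)=\sup_\tau\E_y\left\{e^{-\int_0^\tau(r-\mu'(\hat X_s))ds}g(\hat X_\tau)\right\}.
\end{align}
Here $r>0$, the controlled process $dX^Z_t=\mu(X^Z_t)dt+\sigma(X^Z_t)dB_t-dZ_t$ lives on $\R_+=(0,\infty)$, and $\hat X$ is the diffusion with drift $\mu+\sigma\sigma'$ and volatility $\sigma$. We write $\psi$ and $\varphi$ for the increasing and decreasing fundamental solutions of $\frac12\sigma^2F''+\mu F'=rF$. Precise assumptions are given in Section \ref{sec def}.

\subsection{Core of the study}
Matom\"aki \cite[Theorem 5.4 and Proposition 6.2]{Mat} proved, with no shape conditions on $g$, that $W_g'=\hat V_g$ up to the greatest maximum point $z'^*$ of $g/\psi'$. He also showed by an example that the identity may fail above $z'^*$. This leaves two ways to improve the result. The identity might remain approximately true above $z'^*$, or it might be rescued by a better choice of the stopping problem. We find the limits of both.

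Fix $0<z<x$, and let $\G$ be the set of upper semicontinuous payoffs $g\geq0$, $g\not\equiv0$, which vanish outside $[z,x]$. For these $z'^*\geq z$. If the connection continued to hold up to $x$, then $W(g):=W_g(x)$ would equal
\begin{align}\label{eq U}
U(g):=\frac{\psi(z)}{\psi'(z)}\hat V_g(z)+\int_z^x\hat V_g(y)dy.
\end{align}
We measure the error, and the distance from $z$, by
\begin{align*}
\Gamma:=\sup_{g\in\G}\frac{U(g)}{W(g)},\qquad d:=\sqrt{2r}\int_z^x\frac{dy}{\sigma(y)}.
\end{align*}
Assume that $d\geq1$ and that the normalised drift $\beta=\sqrt{2/r}\,(\mu/\sigma-\sigma'/2)$ obeys a fixed bound around $[z,x]$ (Assumption \ref{ass}).

Our first result, Theorem \ref{thm classical}, is that $\Gamma\sim\kappa(\beta_0)\sqrt d$, with an explicit constant, when $d\to\infty$ and $\beta$ tends uniformly to a constant $\beta_0$. This covers geometric Brownian motion as $x/z\to\infty$. It also covers every diffusion in our class on a fixed interval as $r\to\infty$, where the constant is always $1.079\ldots$. The reason for the square root is that $U$ adds up the heights of separated peaks of $g$, whereas $W$ is comparable to the Euclidean norm of these heights.

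Our main result, Theorem \ref{thm main}, says that no other Markovian stopping problem on $\R_+$ does essentially better, and tells what additional memory buys. We allow any right-continuous strong Markov process on $\R_+\times\{1,\dots,m\}$, with any jumps, killing and initial law, and any state dependent weight on the payoff. These may depend on everything except $g$. If $\Delta_m$ is the best factor within which the value of such a problem matches $W(g)$ for all $g\in\G$, then
\begin{align*}
c\,d^{1/(2m)}\leq\Delta_m\leq C\,d^{1/(2m)}\qquad\text{for all }m\geq1.
\end{align*}
The constants depend only on the bound for $\beta$, and not on $m$ or $d$. Thus the locality found in \cite{Mat} is shared by all Markovian stopping problems with a fixed number of regimes.

\subsection{Mathematical introduction}
\subsubsection*{Connection between control and stopping}
The derivative connection goes back to Bather and Chernoff \cite{BC} and to Karatzas and Shreve \cite{KS}. For linear diffusions, conditions under which it holds on the whole state space are given in \cite{Alv} and \cite[Lemma 4.3]{AM}. Junca, Moreno-Franco and P\'erez \cite{JMP} show that a state dependent payoff may require several barriers, and they compute these for Brownian motion with drift. For a constant payoff, Saarinen \cite{Saa} has recently characterised when the local optimality of a barrier, as found in \cite{Mat}, extends to all initial states. In a two-dimensional non-convex problem, De Angelis, Ferrari and Moriarty \cite{DFM} show that the classical connection breaks down, and they find other stopping problems to take its place. These works concern exact solutions and identities. We are not aware of an earlier worst-case estimate for the failure of the connection, or of a lower bound valid for all Markovian stopping problems.

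\subsubsection*{Methods}
We treat \eqref{eq associated} by the concave majorant method of Dynkin, in the form given by Dayanik and Karatzas \cite{DK}. The lower bound for $\Delta_m$ uses the Martin capacity of Benjamini, Pemantle and Peres \cite{BPP}: Lemma \ref{lem sample} combines a weighted form of their Theorem 2.2 with random sampling in the manner of Maurey's empirical method. It leads to the observation that one state of the process can serve payoffs of only one scale, so that $m$ regimes must miss one of $m+1$ scales. The analysis of the matching construction uses a Calder\'on--Zygmund selection of intervals and a threshold rule of the kind familiar from prophet inequalities \cite{SC}.

Section \ref{sec def} contains the definitions, and Section \ref{sec control} the estimates for the control problem. The associated stopping problem is treated in Section \ref{sec classical} and all other stopping problems in Section \ref{sec other}. Section \ref{sec example} gives examples.

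\section{The problems and definitions}\label{sec def}
Throughout, $\mu$ and $\sigma>0$ are continuously differentiable on $\R_+$, and each boundary is natural, exit or entrance for the uncontrolled diffusion $X$. A control $Z$ is non-decreasing, right-continuous and adapted to the Brownian filtration, with $Z_{0-}=0$. Its jumps leave $X^Z$ in $\R_+$, and nothing is earned after $X^Z$ reaches a boundary. With $Z^c$ denoting the continuous part of $Z$, the integral in \eqref{eq control} means, as in \cite{Mat},
\begin{align*}
\int_0^\infty e^{-rs}g(X^Z_s)dZ^c_s+\sum_{s\geq0}e^{-rs}\int_{X^Z_s}^{X^Z_{s-}}g(y)dy.
\end{align*}
In all stopping problems the reward is zero if $\tau=\infty$ or if the process has already died.

A \emph{stopping problem with $m$ regimes} consists of a right-continuous strong Markov process $\Xi$ on $\R_+\times\{1,\dots,m\}$, possibly killed, an initial law $\nu$, and a Borel weight $h:\R_+\times\{1,\dots,m\}\to[0,\infty)$. The filtration satisfies the usual conditions. If $Y$ is the first component of $\Xi$, the value of the problem is
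\begin{align}\label{eq N}
N(g)=\sup_\tau\E_\nu\left\{h(\Xi_\tau)g(Y_\tau)\right\}.
\end{align}
Discounting is a special case of killing. The stopping time may depend on the initial state, so averaging over $\nu$ plays the role of the integration in \eqref{eq U}. The \emph{distortion} of the problem is
\begin{align*}
\Delta(N)=\sup_{g\in\G}\frac{N(g)}{W(g)}\cdot\sup_{g\in\G}\frac{W(g)}{N(g)},
\end{align*}
taken to be infinite if either factor is. It is the least $K$ such that $W\leq N\leq KW$ on $\G$ after $h$ is multiplied by a constant. We let $\Delta_m$ be the infimum of $\Delta(N)$ over all problems with $m$ regimes.

It is convenient to change the coordinate. Put
\begin{align*}
\xi(y)=\sqrt{2r}\int_z^y\frac{dv}{\sigma(v)},\qquad \beta(\xi(y))=\sqrt{\frac2r}\left(\frac{\mu(y)}{\sigma(y)}-\frac{\sigma'(y)}2\right).
\end{align*}
Then $[z,x]$ becomes $[0,d]$, and the equation for $\psi$ and $\varphi$ becomes
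\begin{align}\label{eq ode}
F''+\beta F'=F.
\end{align}

\begin{assumption}\label{ass}
We have $d\geq1$, the range of $\xi$ contains $[-2,d+2]$, and $|\beta|\leq\bb$ on $[-2,d+2]$.
\end{assumption}

This assumption is in force from now on, and we set
\begin{align*}
\Lambda=2\bb+4,\qquad L=(\bb+1)\Lambda\geq4.
\end{align*}
Unless otherwise stated, we work in the new coordinate and call it $y$ again. The functions $W_g$, $\psi$ and $\varphi$ are composed with $\xi^{-1}$. The marginal quantities $g$ and $\hat V_g$ are first divided by $\xi'$. This preserves the form of the integral in \eqref{eq control} and of \eqref{eq U}, while in \eqref{eq N} the factor $\xi'$ is absorbed into $h$. In particular $W(g)=W_g(d)$.

\begin{lemma}\label{lem riccati}
On $[-1,d+1]$ the ratios $\psi'/\psi$ and $-\varphi'/\varphi$ lie between $1/\Lambda$ and $\Lambda$, and $|\psi''/\psi'|$ and $|\varphi''/\varphi'|$ are at most $2\Lambda$.
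\end{lemma}

\begin{proof}
Let $\rho$ be $\psi'/\psi$ or $\psi/\psi'$. Then $\rho>0$ and $\rho'=1\mp\beta\rho-\rho^2$. On $[-2,d+2]$ we thus have $\rho'\leq-\rho^2/4$ wherever $\rho\geq2\bb+2$. If $\rho(y)>\Lambda$ at some $y\in[-1,d+1]$, then $\rho>\Lambda$ and $(1/\rho)'\geq1/4$ on $[y-1,y]$. This gives $\rho(y)\leq4$, a contradiction. For $\varphi$ we reverse the direction. The last claim follows from \eqref{eq ode}.
\end{proof}

\section{Singular control problem}\label{sec control}
Let $\mathcal S$ be the class of non-negative functions $F$ on the state space which are locally differences of convex functions and satisfy
\begin{align}\label{eq super}
dF'\leq(F-\beta F')dy
\end{align}
in the sense of measures. Here and below $F'$ is the \emph{left} derivative. Equivalently, $F/\varphi$ is a non-negative concave function of $\psi/\varphi$. We begin with the usual verification and dynamic programming inequalities.

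\begin{lemma}\label{lem basic}
Let $g\in\G$.
\begin{enumerate}[(A)]
\item If $F\in\mathcal S$ and $F'\geq g$ everywhere, then $W_g\leq F$.
\item We have $W_g\in\mathcal S$ and $g\leq W_g'\leq W_g\psi'/\psi$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(A)} We apply the Meyer--It\^o formula, which holds for differences of convex functions with the left derivative, and the occupation formula \cite[Theorem IV.70 and its Corollary 1]{Pro}. By \eqref{eq super},
\[e^{-rt}F(X^Z_t)+\int_0^te^{-rs}F'(X^Z_s)\circ dZ_s\]
is a local supermartingale, up to the lifetime, starting from $F(y)$. Since $F\geq0$ and $F'\geq g\geq0$, localisation and monotone convergence give the claim.

\textbf{(B)} By (A), $W_g\leq\psi\max(g/\psi')<\infty$. Let $a<y<b$. From $y$ one may wait until $X$ leaves $(a,b)$, at time $\tau$, and then use a nearly optimal control for $a$ or for $b$. Hence $W_g(y)\geq\E_y\{e^{-r\tau}W_g(X_\tau)\}$. By the two-sided exit formula, this says that $W_g/\varphi$ is concave in $\psi/\varphi$. Waiting for $b$ alone gives $W_g(y)\geq W_g(b)\psi(y)/\psi(b)$, so that $W_g'\leq W_g\psi'/\psi$.

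Finally, start from $b$, reflect downwards at $b$ until $a$ is hit, and then continue nearly optimally. This gives $W_g(b)\geq H(b)$, where $H$ solves \eqref{eq ode} with $H(a)=W_g(a)$ and $H'(b)=g(b)$. As $a\uparrow b$, the function $H''$ stays bounded on $[a,b]$, and so $(H(b)-H(a))/(b-a)\to g(b)$. Thus $W'_g(b)\geq g(b)$.
\end{proof}

In particular $W_g$ is non-decreasing, and $0<\sup g\leq\Lambda W(g)$. The next lemma describes the size of $W(g)$.

\begin{lemma}\label{lem size}
Let $g\in\G$ and $w=W(g)$.
\begin{enumerate}[(A)]
\item If $g\leq\max_ia_i\one_{Q_i}$ for finitely many intervals $Q_i\subset[0,d]$, which may be single points, and numbers $a_i\geq0$, then
\[w\leq\sum_ia_i|Q_i|+L\Big(\sum_ia_i^2\Big)^{1/2}.\]
\item There is an $Lw$-Lipschitz function $f\geq g$ on $\R$ with $\int_\R f\leq2w$.
\item If $A\subset[0,d]$ has $k$ points, then $W(\one_A)\leq L\sqrt k$. If the points are at mutual distances at least $k^{-1/2}$, then also $W(\one_A)\geq\sqrt k/L$.
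\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(A)} Put $a=(\sum a_i^2)^{1/2}$ and $f(y)=\max_i(a_i-a\operatorname{dist}(y,Q_i))^+$. This function is $a$-Lipschitz, satisfies $g\leq f\leq a$, and vanishes outside $(-1,d+1)$. Let
\[F(y)=(\bb+1)a\min\left\{\frac{\psi(y)}{\psi(-1)},1\right\}+\int_{-\infty}^yf.\]
Below $-1$ the function $F$ solves \eqref{eq ode}, and at $-1$ its derivative jumps down. Above $-1$ we have $f'+\beta f\leq(\bb+1)a\leq F$. So Lemma \ref{lem basic}(A) applies, and
\[w\leq F(d)\leq(\bb+1)a+\sum_i\left(a_i|Q_i|+a_i^2/a\right)=\sum_ia_i|Q_i|+(\bb+2)a.\]

\textbf{(B)} Let $u=W_g'$. On $[-1,d]$ we have $g\leq u\leq\Lambda w$, and hence $du\leq Lw\,dy$ by \eqref{eq super}. Define
\[f(y)=\sup_{b\in[0,d]}(g(b)-Lw|y-b|)^+.\]
For $t>0$ put $l_b=(g(b)-t)^+/(Lw)\leq1$. Then $\{f>t\}=\bigcup_b(b-l_b,b+l_b)$, while $u>t$ on $O=\bigcup_b(b-l_b,b)\subset[-1,d]$. If a non-empty interval $(b-l_b,b)$ lies in the component $(a,a')$ of $O$, then $(b-l_b,b+l_b)\subset(a,2a'-a)$. Therefore $|\{f>t\}|\leq2|O|$. Integration over $t$ gives $\int f\leq2\int_{-1}^du\leq2w$.

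\textbf{(C)} The upper bound is a case of (A). For the lower bound take $g=\one_A$ in (B). Then $f\geq1/2$ on $k$ disjoint open intervals of length $\min\{1/(Lw),k^{-1/2}\}$. Hence $w^2\geq k/(4L)$ or $w\geq\sqrt k/4$. Both imply the claim, since $L\geq4$.
\end{proof}

\section{The associated optimal stopping problem}\label{sec classical}
\subsection{Comparison with the control problem}
Put $s=\varphi'/\psi'<0$. By \eqref{eq ode},
\begin{align}\label{eq s}
\psi's'=\varphi-s\psi>0.
\end{align}
The behaviour of $\psi$ and $\varphi$ at natural, exit and entrance boundaries \cite[II.10]{BS} shows that $s$ increases from $-\infty$ to $0$.

\begin{lemma}\label{lem associated}
Let $g\in\G$.
\begin{enumerate}[(A)]
\item As a function of $s\in(-\infty,0)$, the ratio $\hat V_g/\psi'$ is the least non-negative concave majorant of $g/\psi'$. Moreover, $U$ is the value of a stopping problem with one regime.
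\item The payoff $g^*=\hat V_g\one_{[0,d]}\in\G$ satisfies $\hat V_{g^*}=\hat V_g$ and
\[W(g)\leq W(g^*)=U(g).\]
In particular $\Delta(U)=\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(A)} The ratios in the claim do not depend on the coordinate, so we use the original one. Differentiating the equation for $\psi$ and $\varphi$ shows that $\psi'$ and $\varphi'$ are harmonic for $\hat X$ discounted at the rate $r-\mu'$. The Doob transform by $\psi'>0$ gives a diffusion $Y$, with scale function $s$ and no killing inside $\R_+$, for which
\[\hat V_g(y)=\psi'(y)\sup_\tau\E_y\left\{(g/\psi')(Y_\tau)\right\}.\]
The value of an undiscounted stopping problem for such a diffusion is the least non-negative majorant of the reward that is concave in the scale function (see \cite{DK}). Our reward is upper semicontinuous with compact support, so the entrance time into the contact set is optimal for every starting point. Hence $U$ has the form \eqref{eq N}, with $h=\psi(x)/\psi'$ and $\nu=(\psi(z)\delta_z+\one_{[z,x]}\psi'dy)/\psi(x)$.

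\textbf{(B)} Write $v=\hat V_g=\psi'\,G(s)$, with $G$ concave. Since $g\leq g^*\leq v$, part (A) gives $\hat V_{g^*}=v$. Let $F(y)=v(0)\psi(0)/\psi'(0)+\int_0^yv$. Below $0$ the function $G(s)$ is constant, so $F$ is a multiple of $\psi$ there. By \eqref{eq ode} and \eqref{eq s},
\[v'+\beta v=\psi\,\big(G(s)-sG'(s)\big)+\varphi\,G'(s),\]
and therefore
\[d(v'+\beta v-F)=(\varphi-s\psi)\,dG'(s)\leq0.\]
Thus $v'+\beta v-F$ is non-increasing and vanishes below $0$. It follows that $F\in\mathcal S$, and Lemma \ref{lem basic}(A) gives $W(g)\leq W(g^*)\leq F(d)=U(g)$. Conversely, Lemma \ref{lem basic}(B) gives $W_{g^*}'\geq v$ on $[0,d]$ and $W_{g^*}(0)\geq v(0)\psi(0)/\psi'(0)$. So $W(g^*)\geq U(g)$. Since $U(g^*)=U(g)$, we have $\sup_\G W/U=1$.
\end{proof}

By part (A), $U$ is monotone, subadditive and positively homogeneous. Also, $\hat V_g$ is an infimum of functions $a\psi'-b\varphi'$ with $a,b\geq0$, so Lemma \ref{lem riccati} gives
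\begin{align}\label{eq harnack}
\hat V_g(y)\leq e^{2\Lambda|y-y'|}\hat V_g(y'),\qquad y,y'\in[0,d].
\end{align}

For an interval $J\subset[0,d]$, consider the linear combinations of $\psi'$ and $\varphi'$ whose values at the left and right end points of $J$ are $(1,0)$ and $(0,1)$. Let $\alpha(J)$ and $\tilde\alpha(J)$ be their respective integrals over $J$. If $g$ has finite support, the concave majorant is piecewise linear. Let $y_1<\dots<y_n$ be the points where $\hat V_g=g$, and put $b_j=g(y_j)$ and $J_j=[y_j,y_{j+1}]$. Then $\hat V_g$ is a multiple of $\psi'$ below $y_1$ and of $\varphi'$ above $y_n$, and
\begin{align}\label{eq finite}
U(g)=b_1\frac{\psi(y_1)}{\psi'(y_1)}+\sum_{j=1}^{n-1}\big(\alpha(J_j)b_j+\tilde\alpha(J_j)b_{j+1}\big)+b_n\frac{\varphi(d)-\varphi(y_n)}{\varphi'(y_n)}.
\end{align}
The two fractions are at most $\Lambda$. In particular $U(\one_{\{y\}})\leq2\Lambda$.

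\subsection{Main result}
For $\beta_0\in\R$, let $p>0$ and $-q<0$ be the roots of $\gamma^2+\beta_0\gamma=1$, and define
\begin{align*}
I(\ell)=(p+q)\frac{(1-e^{-p\ell})(1-e^{-q\ell})}{1-e^{-(p+q)\ell}},\qquad\kappa(\beta_0)=\max_{\ell>0}\frac{I(\ell)}{\sqrt\ell}.
\end{align*}
The maximum exists, because $I$ is bounded and $I(\ell)\sim\ell$ as $\ell\to0$.

\begin{theorem}\label{thm classical}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(A)]
\item We have $\Gamma\leq C\sqrt d$, where $C$ depends only on $\bb$.
\item For every $\beta_0\in\R$ and $\varepsilon>0$ there are $\eta>0$ and $d_0$, depending on nothing else, with the following property. If $d\geq d_0$ and $|\beta-\beta_0|\leq\eta$ on $[-2,d+2]$, then
\[\big|\Gamma/\sqrt d-\kappa(\beta_0)\big|\leq\varepsilon.\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(A)} Let $W(g)=1$, and let $a_i\leq L$ be the maximum of $g$ on $[i,i+1]$, for $i=0,\dots,\lfloor d\rfloor$. The function $f$ of Lemma \ref{lem size}(B) has integral at least $a_i^2/L$ over $[i-1,i+2]$. Hence $\sum a_i^2\leq6L$. By \eqref{eq harnack}, $g$ is at most $e^{2\Lambda}$ times the associated value of $\sum a_i\one_{\{i\}}$, and by Lemma \ref{lem associated}(A) so is $\hat V_g$. Therefore
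\[U(g)\leq2\Lambda e^{2\Lambda}\sum a_i\leq2\Lambda e^{2\Lambda}\sqrt{6L(d+1)}.\]

\textbf{(B)} We take $\eta\leq1$ and $\bb=|\beta_0|+1$, and write $\kappa=\kappa(\beta_0)$. It is enough to prove the claim for small $\varepsilon$ and with $3\varepsilon$ in place of $\varepsilon$.

\emph{Step 1: freezing the drift.} Let $\alpha_0(\ell)$ and $\tilde\alpha_0(\ell)$ be the values of $\alpha(J)$ and $\tilde\alpha(J)$ when $\beta\equiv\beta_0$ and $|J|=\ell$. We set both equal to zero at $\ell=0$. They increase with $\ell$, by the maximum principle for $v''+\beta_0v'=v$. Integrating the combination of $e^{py}$ and $e^{-qy}$ that equals $1$ at $0$ and $\ell$, and using $pq=1$, we get $\alpha_0+\tilde\alpha_0=I$. We claim that, for small $\eta$ and all intervals $J\subset[0,d]$,
\begin{align}\label{eq freeze}
|\alpha(J)-\alpha_0(|J|)|\leq\varepsilon\sqrt{|J|},\qquad|\tilde\alpha(J)-\tilde\alpha_0(|J|)|\leq\varepsilon\sqrt{|J|}.
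\end{align}

Let $J=[a,a+\ell]$. After division by $\psi'$, the two integrands defining $\alpha(J)$ and $\tilde\alpha(J)$ are affine in $s$. So they are non-negative and at most $\varphi'/\varphi'(a)$ and $\psi'/\psi'(a+\ell)$, respectively. By Lemma \ref{lem riccati}, all four quantities in \eqref{eq freeze} lie between $0$ and $\min\{\Lambda,\ell e^{2\Lambda\ell}\}$. This proves \eqref{eq freeze} for $\ell$ outside a compact subset of $(0,\infty)$ that depends only on $\varepsilon$ and $\beta_0$.

For the remaining $\ell$, note that $\alpha(J)=H(a+\ell)-H(a)$, where $H$ solves \eqref{eq ode} with $H'(a)=1$ and $H'(a+\ell)=0$, and similarly for $\tilde\alpha(J)$. When $\beta\equiv\beta_0$, this boundary problem is uniquely solvable for every $\ell>0$. By Gronwall's inequality, the fundamental matrix of \eqref{eq ode} started at $a$ is within $O(\eta)$ of that for $\beta_0$, uniformly in $a$ and in bounded $\ell$. So \eqref{eq freeze} holds on the compact set as well once $\eta$ is small.

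\emph{Step 2: payoffs with finite support.} For such $g$ put $\|g\|=(\sum_yg(y)^2)^{1/2}$. We show that
\begin{align}\label{eq l2}
U(g)\leq\big((\kappa+2\varepsilon)\sqrt d+2\Lambda\big)\|g\|.
\end{align}
In \eqref{eq finite} let $\ell_j=|J_j|$ and $\ell_0=\ell_n=0$, so that $\sum\ell_j\leq d$. By \eqref{eq freeze} and the Cauchy--Schwarz inequality,
\[U(g)\leq\Big(2\Lambda+2\varepsilon\sqrt d+\Big[\sum_{j=1}^n\big(\alpha_0(\ell_j)+\tilde\alpha_0(\ell_{j-1})\big)^2\Big]^{1/2}\Big)\|g\|.\]
The list $\ell_0,\dots,\ell_{n-1}$ is a permutation of $\ell_1,\dots,\ell_n$, and both $\alpha_0$ and $\tilde\alpha_0$ increase. The rearrangement inequality gives $\sum\alpha_0(\ell_j)\tilde\alpha_0(\ell_{j-1})\leq\sum\alpha_0(\ell_j)\tilde\alpha_0(\ell_j)$. Hence the sum in square brackets is at most $\sum_{j<n}I(\ell_j)^2\leq\kappa^2d$, which proves \eqref{eq l2}.

\emph{Step 3: arbitrary payoffs.} Let $W(g)=1$, $u=W_g'$ and $\delta=d^{-1/4}$, with $d$ so large that $2\bb\delta<1$. As $\int_{-\delta}^du\leq1$, averaging gives $y_0\in(-\delta,0)$ such that the points $y_i=y_0+i\delta\leq d$ satisfy $\sum u(y_i)\leq1/\delta$. Let $a_i$ be the supremum of $u$, and $b_i^2$ the increment of $W_g^2$, over $[y_i,\min\{y_i+\delta,d\}]$. Then $\sum b_i^2\leq1$. Since $u\geq0$, inequality \eqref{eq super} gives
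\[d(u^2)\leq2u(W_g-\beta u)dy\leq d(W_g^2)+2\bb u^2dy.\]
Consequently $(1-2\bb\delta)a_i^2\leq u(y_i)^2+b_i^2$, and so
\[a_i\leq(1-2\bb\delta)^{-1/2}(u(y_i)+b_i).\]

Let $\tilde g$ take the value $a_i$ at $\max\{y_i,0\}$ and vanish elsewhere. From $g\leq u$ and \eqref{eq harnack} we get $g\leq e^{2\Lambda\delta}\hat V_{\tilde g}$, and hence $U(g)\leq e^{2\Lambda\delta}U(\tilde g)$. We estimate the part with heights $u(y_i)$ by $U(\one_{\{y\}})\leq2\Lambda$, and the part with heights $b_i$ by \eqref{eq l2}. This gives
\[U(g)\leq\frac{e^{2\Lambda\delta}}{\sqrt{1-2\bb\delta}}\left(\frac{2\Lambda}\delta+(\kappa+2\varepsilon)\sqrt d+2\Lambda\right)=(\kappa+2\varepsilon)\sqrt d+O(d^{1/4}).\]

\emph{Step 4: an extremal payoff.} Let $\ell$ maximise $I(\ell)/\sqrt\ell$, let $n=\lfloor d/\ell\rfloor$, and let $g$ be the indicator of $\{0,\ell,\dots,n\ell\}$. By concavity, the integral of $\hat V_g$ over each gap $J$ is at least $\alpha(J)+\tilde\alpha(J)$. So $U(g)\geq n\sqrt\ell(\kappa-2\varepsilon)$ by \eqref{eq freeze}.

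Put $\lambda=\max\{1,1/\ell\}$ and $w_i=\sqrt{\lambda^2+i}$. The intervals $(i\ell-1/w_i,i\ell]$, $i=0,\dots,n$, are disjoint and lie in $(-1,d]$. Let $f(y)=1-w_i(i\ell-y)$ on the $i$th of them and $f=0$ elsewhere, and set
\[F(y)=(\lambda+\bb)\min\left\{\frac{\psi(y)}{\psi(-1)},1\right\}+\int_{-\infty}^yf.\]
Then $F'\geq g$, and $F'$ jumps only downwards. The integral of $f$ over the $i$th interval is $1/(2w_i)\geq w_{i+1}-w_i$. Hence on that interval $F\geq w_i+\bb\geq f'+\beta f$, and so $F\in\mathcal S$. Since also $1/(2w_i)\leq w_i-w_{i-1}$ for $i\geq1$, Lemma \ref{lem basic}(A) gives
\begin{align}\label{eq comb}
W(g)\leq F(d)\leq\sqrt{n+\lambda^2}+\bb+\tfrac12.
\end{align}
Thus $\Gamma\geq(\kappa-2\varepsilon)\sqrt d-O(1)$. The implied constants in Steps 3 and 4 depend only on $\beta_0$ and $\varepsilon$.
\end{proof}

\subsection{Minor results}
The error cannot be removed by replacing \eqref{eq U} with another formula in $\hat V_g$, linear or not.

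\begin{corollary}\label{cor same}
The supremum of $W(g_1)/W(g_2)$ over pairs $g_1,g_2\in\G$ with $\hat V_{g_1}\equiv\hat V_{g_2}$ equals $\Gamma$.
\end{corollary}

\begin{proof}
For such a pair, $W(g_1)\leq U(g_1)=U(g_2)\leq\Gamma W(g_2)$. The pairs $(g^*,g)$ of Lemma \ref{lem associated}(B) approach this bound.
\end{proof}

For large discount rates the constant does not depend on the diffusion. The error is then large on every fixed interval above $z$, however short.

\begin{corollary}\label{cor r}
Fix $\mu$, $\sigma$ and $z<x$ in the original coordinate. As $r\to\infty$,
\[\Gamma\sim\kappa(0)\,(2r)^{1/4}\left(\int_z^x\frac{dy}{\sigma(y)}\right)^{1/2},\qquad\kappa(0)=\max_{\ell>0}\frac{2\tanh(\ell/2)}{\sqrt\ell}=1.079\ldots\]
\end{corollary}

\begin{proof}
We have $d\to\infty$. The interval $[-2,d+2]$ corresponds to a neighbourhood shrinking to $[z,x]$, on which $\beta=O(r^{-1/2})$. So Theorem \ref{thm classical}(B) applies with $\beta_0=0$ and $p=q=1$.
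\end{proof}

\section{Other optimal stopping problems}\label{sec other}
\subsection{Main result}
Consider any stopping problem with $m$ regimes. For a state $e$, let $P(e)$ be the probability under $\Pp_\nu$ that $\Xi$ ever visits $e$, and let $c(e)=h(e)P(e)$. For a finite set $S$ of states, put
\[N[S]=\sup_\tau\E_\nu\left\{h(\Xi_\tau);\,\Xi_\tau\in S\right\}<\infty.\]
Thus $N[\{e\}]=c(e)$. We first show that if every state of $S$ is valuable on its own, then a small subset of $S$ retains a fixed share of the value. This is the only place where the lower bound uses the Markov property.

\begin{lemma}\label{lem sample}
Let $S\neq\emptyset$ be finite, with $c(e)\geq\theta>0$ for all $e\in S$. For every integer $k\geq1$ there is $S'\subset S$ with at most $k$ elements such that
\[\frac1{N[S']}\leq\frac2{k\theta}+\frac2{N[S]}.\]
\end{lemma}

\begin{proof}
Let $P(e,e')$ be the probability of visiting $e'$ from $e$, with $P(e,e)=1$. For $e,e'\in S$ and a probability $\omega$ on $S$, define
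\[M(e,e')=\frac{P(e,e')}{h(e)P(e')},\qquad\mathcal E(\omega)=\sum_{e,e'}\omega(e)M(e,e')\omega(e').\]
Note that $M(e,e)\leq1/\theta$. Take a stopping time $\tau$ with $n:=\E_\nu\{h(\Xi_\tau);\Xi_\tau\in S\}>0$, and let $\pi(e)=h(e)\Pp_\nu(\Xi_\tau=e)/n$. By the strong Markov property,
\[\sum_e\pi(e)M(e,e')=\frac1{nP(e')}\sum_e\Pp_\nu(\Xi_\tau=e)P(e,e')\leq\frac1n.\]
So the empirical measure of $k$ independent samples from $\pi$ has expected energy at most $1/(k\theta)+1/n$. Fix a sample whose energy is at most this bound. Let $\omega$ minimise $\mathcal E$ among the probabilities carried by the sample, and let $S'$ be the support of $\omega$. The first order condition reads $\sum_{e'}(M(e,e')+M(e',e))\omega(e')=2\mathcal E(\omega)$ for $e\in S'$. In particular
\begin{align}\label{eq potential}
\sum_{e'}M(e,e')\omega(e')\leq\frac2{k\theta}+\frac2n,\qquad e\in S'.
\end{align}

Let $\tau'$ be the entrance time into $S'$, and put $b(e)=h(e)\Pp_\nu(\Xi_{\tau'}=e)$. Then $\sum_{e\in S'}b(e)\leq N[S']$. A visit to $e'\in S'$ cannot precede $\tau'$, so the strong Markov property gives $\sum_{e\in S'}b(e)M(e,e')=1$. We multiply this by $\omega(e')$, sum over $e'$ and use \eqref{eq potential}, which gives $1\leq N[S'](2/(k\theta)+2/n)$. As $S$ has finitely many subsets, we may let $n$ tend to $N[S]$.
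\end{proof}

We can now determine the order of the best possible distortion.

\begin{theorem}\label{thm main}
Let Assumption \ref{ass} hold, let $L=2(\bb+1)(\bb+2)$, and let $m\geq1$.
\begin{enumerate}[(A)]
\item Every stopping problem with $m$ regimes has $\Delta(N)\geq d^{1/(2m)}/(64L^2)$.
\item There is a stopping problem with $m$ regimes for which $\Delta(N)\leq24L^2d^{1/(2m)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(A)} Let $K=\Delta(N)<\infty$, and scale $h$ so that $W\leq N\leq KW$ on $\G$. By Lemma \ref{lem size}(C), a set $A\subset[0,d]$ of $k$ points satisfies
\begin{align}
N(\one_A)&\leq KL\sqrt k,\label{eq test1}\\
N(\one_A)&\geq\sqrt k/L\quad\text{if its points are at distances at least }k^{-1/2}.\label{eq test2}
\end{align}
These two inequalities are all that we shall use.

\emph{Step 1: valuable states have little joint value.} Let $S$ be a finite set of states with first components in $[0,d]$, and let $c(e)\geq\theta>0$ on $S$. We claim that
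\begin{align}\label{eq heavy}
N[S]\leq32L^2K^2/\theta.
\end{align}
We may assume $S\neq\emptyset$, so that $n:=N[S]\geq\theta$. Apply Lemma \ref{lem sample} with $k=\lceil n/\theta\rceil\leq2n/\theta$, and let $A'$ be the set of first components of $S'$. By \eqref{eq test1},
\[n/4\leq N[S']\leq N(\one_{A'})\leq KL\sqrt{2n/\theta},\]
which is \eqref{eq heavy}.

\emph{Step 2: every point misses a scale.} Put
\[T=128L^3K^2,\qquad R=\lceil8LT\rceil,\qquad\theta_j=TR^{-j}.\]
For $y\in[0,d]$, list the numbers $c((y,i))$, $i=1,\dots,m$, in decreasing order as $c_1\geq\dots\geq c_m$. Let $j(y)$ be the largest $j\in\{1,\dots,m\}$ with $c_j\geq\theta_j$, and let $j(y)=0$ if there is none. For $j=j(y)$ we then have
\begin{align}\label{eq split}
c_i\geq\theta_j\quad\text{for }i\leq j,\qquad\sum_{i>j}c_i\leq\sum_{i>j}\theta_i\leq\frac{2\theta_j}R.
\end{align}

\emph{Step 3: a payoff at the missed scale.} Suppose that $d\geq(m+1)R^m$. Any grid of mesh $R^{-m}$ has at least $(m+1)R^{2m}$ points in $[0,d]$. At least $R^{2m}$ of them share the same value $j=j(y)$. Taking every $R^{m-j}$th of these in increasing order, we can choose a set $A$ of exactly $R^{2j}$ points at mutual distances at least $R^{-j}$. By \eqref{eq test2}, $N(\one_A)\geq R^j/L$.

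On the other hand, let $S$ consist of the states $e\in A\times\{1,\dots,m\}$ with $c(e)\geq\theta_j$. Each other state $e$ over $A$ contributes at most $c(e)$ to the expected reward of any stopping time. By \eqref{eq heavy} and \eqref{eq split},
\[N(\one_A)\leq\frac{32L^2K^2}{\theta_j}+R^{2j}\,\frac{2\theta_j}R=R^j\left(\frac{32L^2K^2}T+\frac{2T}R\right)\leq\frac{R^j}{2L}.\]
This is a contradiction. Hence $d<(m+1)R^m\leq(2R)^m\leq(4096L^4K^2)^m$, which proves (A).

\medskip
\textbf{(B)} \emph{Step 1: the process.} Let $D=\lceil d^{1/(2m)}\rceil$. Divide $[0,d+1)$ into $\lceil(d+1)D\rceil$ equal intervals of the form $[a,b)$. These are the \emph{cells} of level $1$, and their length is $1/\lambda_1$ with $D\leq\lambda_1\leq2D$. For $j<m$, divide each cell of level $j$ into $D^2$ equal cells of level $j+1$, its \emph{children}. A cell of level $j$ has length $1/\lambda_j$, where $\lambda_j=\lambda_1D^{2(j-1)}$.

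In regime $j$ the weight is $h=\lambda_j$, and $Y$ sweeps a cell of level $j$ from left to right at unit speed. If $j<m$, then at the end of the sweep the process jumps, with probability $D^{-2}$, to the left end point of a uniformly chosen child and enters regime $j+1$. Otherwise, and always when $j=m$, it \emph{restarts}. At a restart it is killed with probability $\vartheta=\lambda_1/(\lambda_1+d+1)$. If it survives, it goes in regime $1$ to the left end point of a uniformly chosen cell of level $1$. The initial law is that of a restart. States outside $[0,d+1)$ are never visited, and we make them absorbing.

The position and the regime determine the current cell, so this is a right-continuous strong Markov process with $m$ regimes. The probability that a restart leads to a sweep of a given cell $Q$ of level $j$, before the next restart, is
\begin{align}\label{eq visit}
\frac{1-\vartheta}{(d+1)\lambda_1}D^{-4(j-1)}=\vartheta|Q|^2.
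\end{align}
Fix $g\in\G$, and write $w=W(g)$ and $n=N(g)$. Then $n>0$, since every point of $[0,d]$ is visited with positive probability.

\emph{Step 2: $n\leq2Lw$.} Take $f$ from Lemma \ref{lem size}(B), and let $\rho=\int_0^{d+1}f\leq2w$. While a cell $Q$ is being swept, put
\[\Phi=|Q|^{-2}\int_Qf+\rho,\]
and put $\Phi=0$ after killing. By \eqref{eq visit}, the mean of $\Phi$ just after a restart is $\rho$. After a sweep of level $j<m$, each child is chosen with probability $D^{-4}$, so the conditional mean of the next value of $\Phi$ equals its present value. After a sweep of level $m$ this mean is $\rho\leq\Phi$. Hence $\Phi$ is a non-negative supermartingale with initial mean $\rho$. For $y\in Q$, the Lipschitz property of $f$ gives
\[|Q|^{-1}g(y)\leq|Q|^{-2}\int_Qf+Lw\leq\Phi+Lw.\]
By optional stopping, $n\leq\rho+Lw\leq2Lw$.

\emph{Step 3: $w\leq6LDn$.} Let $a_Q=\sup_Qg$, and call a cell \emph{large} if $a_Q>2n|Q|$. Let $\mathcal Q$ be the family of large cells without a large ancestor, and put $\Sigma=\sum_{\mathcal Q}a_Q|Q|$. Between two restarts at most one cell of $\mathcal Q$ is swept. Stop during the first sweep of a cell $Q\in\mathcal Q$, at a point where $g$ is arbitrarily close to $a_Q$. By \eqref{eq visit}, each restart leads to stopping with probability $\vartheta\sum_{\mathcal Q}|Q|^2$ and yields an expected reward arbitrarily close to $\vartheta\Sigma$. It leads to killing with probability $\vartheta$. Summing the geometric series, we get
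\[n\geq\frac{\Sigma}{1+\sum_{\mathcal Q}|Q|^2}\geq\frac{\Sigma}{1+\Sigma/(2n)}.\]
It follows that $\Sigma\leq2n$.

The cells of level $1$ in $\mathcal Q$ satisfy $\sum a_Q\leq\lambda_1\Sigma\leq4Dn$, so for them $\sum a_Q^2\leq16D^2n^2$. Any other $Q\in\mathcal Q$ has a parent that is not large, whence $a_Q\leq2nD^2|Q|$. For these cells $\sum a_Q^2\leq2nD^2\Sigma\leq4D^2n^2$. A point outside the cells of $\mathcal Q$ lies in no large cell, so $g\leq2n/\lambda_m$ there.

We apply Lemma \ref{lem size}(A) to the intervals $Q\cap[0,d]$, $Q\in\mathcal Q$, with heights $a_Q$, together with $[0,d]$ with height $2n/\lambda_m$. Since $d/\lambda_m\leq D$, we obtain
\[w\leq2n+2Dn+L\sqrt{20D^2n^2+4n^2}\leq6LDn.\]
Steps 2 and 3 give $\Delta(N)\leq12L^2D\leq24L^2d^{1/(2m)}$.
\end{proof}

We do not determine the best constants in Theorem \ref{thm main}. Their independence of $m$ is enough for part (B) of the following corollary.

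\subsection{Minor results}
\begin{corollary}\label{cor main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(A)]
\item We have $\Delta_1\leq\Gamma\leq C\Delta_1$, where $C$ depends only on $\bb$.
\item A distortion at most $K$ requires at least $\log d/(2\log(64L^2K))$ regimes. With $1+\lfloor\log d\rfloor$ regimes, a distortion at most $40L^2$ is attained.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{(A)} Combine Lemma \ref{lem associated}, Theorem \ref{thm classical}(A) and Theorem \ref{thm main}(A).

\textbf{(B)} Solve for $m$ in Theorem \ref{thm main}(A). In Theorem \ref{thm main}(B) use $d^{1/(2m)}\leq\sqrt e$.
\end{proof}

\subsection{Extensions}
The lower bounds remain true for every class of payoffs that contains $\G$. Moreover, the proof of Theorem \ref{thm main}(A) uses \eqref{eq test1} and \eqref{eq test2} only for subsets of one grid, and that grid may be shifted freely. This gives two further extensions.

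\subsubsection{Running rewards}
Theorem \ref{thm main}(A) still holds if a term $\int_0^\tau h_1(\Xi_s)g(Y_s)ds$, with a Borel weight $h_1\geq0$, is added to the reward in \eqref{eq N}. Indeed, the finite measure $\E_\nu\int_0^\infty e^{-s}\one\{Y_s\in\cdot\}ds$ has at most countably many atoms. If the grid avoids them, the new term vanishes almost surely for all the payoffs used in the proof.

\subsubsection{Continuous payoffs}
The payoffs in that proof are discontinuous, as is permitted in \cite{Mat}. Suppose that $N(g_i)\to N(\one_A)$ whenever $A$ is finite and continuous payoffs $g_i\leq1$ decrease to $\one_A$ with supports shrinking to $A$. By \eqref{eq harnack}, $U$ has this property. For such problems Theorem \ref{thm main}(A) holds even if the distortion is computed over the continuous members of $\G$ only. To see this, let the grid avoid $0$ and $d$. For a set $A$ of $k$ grid points, Lemma \ref{lem size}(A) gives $W(\one_A)\leq W(g_i)\leq L\sqrt k+o(1)$. So \eqref{eq test1} and \eqref{eq test2} follow in the limit.

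\section{Examples}\label{sec example}
We return to the original coordinate and take the geometric Brownian motion used in \cite{Mat}: $\mu(y)=0.1y$, $\sigma(y)=0.2y$ and $r=0.24$. Then $\psi(y)=y^2$, $\varphi(y)=y^{-6}$, $\beta\equiv2/\sqrt3$ and $d=\sqrt{12}\log(x/z)$.

\begin{example}
Let $z=1$ and $x=2^n$. Let $g(y)=1/y$ for $y\in\{1,2,4,\dots,2^n\}$ and $g=0$ elsewhere. Then $z'^*=1$, and $W_g'(y)=\hat V_g(y)=y$ on $(0,1)$. In the normalised coordinate, $g$ is $12^{-1/2}$ times the indicator of a grid of mesh $\ell=\sqrt{12}\log2$, and $I(\ell)=\frac4{\sqrt3}\cdot\frac{63}{85}$. The argument leading to \eqref{eq comb} is valid for every mesh, and it gives
\[U(g)\geq\frac{42}{85}\,n,\qquad W_g(2^n)\leq\frac{\sqrt{n+1}+2}{\sqrt{12}}.\]
So the connection predicts linear growth in $n$, while the true value is of order $\sqrt n$. The payoff $g^*$ has the same associated value function on all of $\R_+$, and its control value does grow linearly.
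\end{example}

\begin{example}
For the same diffusion, Theorem \ref{thm classical}(B) and a numerical evaluation of $\kappa(2/\sqrt3)$ give
\[\lim_{x/z\to\infty}\frac{\Gamma}{\sqrt{\log(x/z)}}=12^{1/4}\kappa(2/\sqrt3)\approx2.056.\]
The payoff of the previous example attains this constant to the precision shown. By Theorem \ref{thm main}, $\Delta_m$ is of order $(\log(x/z))^{1/(2m)}$. Hence no fixed number of regimes represents the control value within a bounded factor for all $x$, even if the stopping problem is redesigned for each $x$. For a sufficiently large fixed factor, the least number of regimes that does so is of order $\log\log(x/z)$.
\end{example}

\end{document}
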